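# The Price of Memoryless Recovery in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based imitation from non-expert data trains a memoryless policy to return to the expert's distribution from other states. Does a policy with this behavior exist? We measure the value a policy loses to the expert, over the worst start state and the worst reward, at effective horizon $H$. In a communicating MDP of commute radius $K$, one bit of memory keeps this loss below $2K$. The best memoryless policy loses $K\sqrt{2H}\pm O(K^2)$ in the worst case, even when the dynamics and the expert are known. If the state can only be steered to the expert's *distribution*, in $k$ steps, we obtain $k\sqrt H$ up to a factor logarithmic in $H$ and in the number of discriminators or states. The dependence on this number cannot be removed. For MDPs that a fixed $k$-step schedule returns to the expert's distribution, the exact dimension-free exponent of $H$ is $k/(k+1)$.

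## 1 Introduction

Imitation learning (IL) seeks a policy that performs as well as an expert on a reward that is never observed. The usual strategies are i) behavioral cloning (BC) [2], ii) querying the expert interactively [3], and iii) matching the expert's occupancy measure [4]. Park and Yang [1] carry out iii) offline, inside a model trained on non-expert data.

Their implementation starts short model rollouts at *behavior* states, and their experiments show that this choice matters. They explain it by recovery: the policy learns to bring itself from other states back to the expert's state distribution $d^*$. To formalize this they introduce a recovery variable, the distance from $d^*$ after a fixed number of steps. Their bound on this variable contains a term $\sqrt{2\log C}$, where $C$ is a coverage coefficient, and this term does not shrink with more data.

We ask a question that comes before any learning. *If the environment allows a quick return to $d^*$, can one memoryless policy perform that return from every state?* The difficulty is that recovery asks for a distribution. The policy must sometimes leave states that the expert likes, because it may have started there. Having left, it cannot tell whether it is on its way out or on its way back.

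We answer the question in three settings.

i) In communicating MDPs the worst-case loss is $K\sqrt{2H}$ to leading order, with no dependence on the number of states (Theorem 3).

ii) If only the distribution $d^*$ is reachable in $k$ steps, the loss is $k\sqrt H$ up to a logarithmic factor (Theorem 5).

iii) If a fixed $k$-step schedule reaches $d^*$ and the dimension is unrestricted, the loss is of order $H^{k/(k+1)}$ for each fixed $k$ (Theorem 6).

The main tool for i) also extends the "almost mixing" theorem of Olesker-Taylor and Zanetti [8], in hitting-time form, from undirected graphs to directed graphs and arbitrary communicating MDPs.

## 2 Preliminaries

We consider a finite MDP with states $\mathcal S$, $|\mathcal S|\ge2$, dynamics $T$, initial distribution $d_0$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. We write $H=1/(1-\gamma)$, and $\|\cdot\|_{TV}$ for half the $\ell_1$ norm.

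A *policy* $\pi(a|s)$ is memoryless and possibly randomized, and $P_\pi$ is its state kernel. A *controller* may depend on the history. We denote by $p^\pi_\nu$ the normalized discounted state-action occupancy from the start distribution $\nu$, and by $p^\pi_s$ the occupancy from the state $s$. The expert $\pi^*$ is an arbitrary policy. Its occupancy is $p^*=p^{\pi^*}_{d_0}$, with state marginal $d^*$.

For a class $F$ of $[0,1]$-valued rewards, or discriminators, we write $pf=\mathbb E_p f$ and define
$$\mathrm{Gap}_F(\pi)=H\max_{s}\sup_{f\in F}\big(p^*f-p^\pi_sf\big).$$
We omit $F$ when it contains all such rewards, so that $\mathrm{Gap}(\pi)=H\max_s\|p^*-p^\pi_s\|_{TV}$. The worst-case form of the recovery variable of [1] is
$$v^t_\pi=\max_\nu\|d^*-\nu P_\pi^t\|_{TV}.$$

**Reachability Assumptions.** Let $D(s,s')$ be the least expected time in which a controller can go from $s$ to $s'$. The *commute radius* is
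$$K=\min_r\max_s\big[D(r,s)+D(s,r)\big].$$
We call a minimizing $r$ the *root*. The radius is at least 2 and is within a factor 2 of the diameter $\max D$. The MDP is communicating when $K<\infty$.

The MDP is *$k$-recoverable*, for $k\ge1$, if from every state some controller has a stopping time $\sigma$ with $\mathbb E\sigma\le k$ and $S_\sigma\sim d^*$. A communicating MDP is $2K$-recoverable, but $k$ can be small when $K$ is huge or infinite.

The MDP has a *$k$-step schedule* if there are policies $\pi_1,\dots,\pi_k$ such that $P_{\pi_1}\cdots P_{\pi_k}(s,\cdot)=d^*$ for every $s$. This is perfect recovery by a learner that has a clock.

**Flows.** A *flow* is a nonnegative function $q(s,a)$. It has mass $|q|$, state marginal $q(s)$ and next-state measure $qT$. It is a *circulation* if its state marginal equals $qT$. In that case the policy $\pi_q(a|s)=q(s,a)/q(s)$, defined arbitrarily where $q(s)=0$, has $q/|q|$ as a stationary state-action distribution.

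## 3 Existing Approaches

Standard arguments remove all dependence on $H$ as soon as one requirement is dropped.

**Lemma 1.** *In a communicating MDP:*

*i) For each start distribution $\nu$, some policy satisfies $H\|p^*-p^\pi_\nu\|_{TV}\le2K$.*

*ii) For each reward $f$, some policy satisfies $\mathrm{Gap}_{\{f\}}(\pi)\le2K$.*

*iii) Some controller with one bit of memory has $\mathrm{Gap}\le2K$.*

All proofs are in the Appendix.

**Occupancy matching.** Part i) is the situation of adversarial IL, whether rollouts begin at $d_0$ or at behavior states. The policy it provides depends on $\nu$. Averaging over $\nu$ also lets the errors made from different start states cancel.

**Reinforcement learning.** Part ii) is the situation of a known reward, in which one policy is optimal from all states at once.

Recovery in IL has an unknown start state *and* an unknown reward. We now show that this combination is costly for a memoryless policy.

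## 4 Memoryless Recovery

### 4.1 Communicating MDPs

We perturb the expert's flow by a small mass of round trips between the root and other states. Which states should these trips visit? We send them to the states from which the *resulting* policy is slowest to return. This is a fixed-point condition, and it turns an average bound into a worst-case bound at no cost.

**Lemma 2.** *Let $q_0$ be a circulation in a communicating MDP, and let $\beta>0$ and $\eta\in(0,1)$. There is a circulation $q\ge q_0$, positive at every state, with $|q|\le|q_0|+\beta$, such that the hitting time $\tau_r$ of the root under $\pi_q$ satisfies*
$$\max_s\mathbb E_s\tau_r\le\frac{K^2(|q_0|+\beta)}{2\beta(1-\eta)^2}.$$

In particular, let $p$ be any stationary state-action distribution and take $q_0=(1-\varepsilon)p$, $\beta=\varepsilon$. We keep a $1-\varepsilon$ fraction of $p$ and reach the root from every state in time essentially $K^2/(2\varepsilon)$. Balancing this time against the loss $\varepsilon H$ gives our first main result.

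**Theorem 3.**

*a) In every communicating MDP and for every expert, some policy satisfies*
$$\mathrm{Gap}(\pi)\le K\sqrt{2H}+3K^2.$$

*b) For every even $K\ge2$ and every $n\ge2$, there are a deterministic MDP of commute radius $K$ and a deterministic expert such that, for every $H$ and every policy,*
$$\mathrm{Gap}(\pi)\ \ge\ H\Big[1-\big(1+K/\sqrt{2H}\big)^{-2}\Big]-\frac Hn\ \ge\ K\sqrt{2H}-\frac32K^2-\frac Hn .$$

*c) For $n=2$ this MDP is $K$-recoverable, and a class $F$ of two rewards already gives*
$$\mathrm{Gap}_F(\pi)\ge\frac H2\Big[1-\big(1+K/(2\sqrt H)\big)^{-2}\Big].$$

Thus the worst case has order $\min\{H,K\sqrt H\}$ in every regime. When $H\gg K^2$, its leading constant is $\sqrt2$. This also shows that the constant $1/2$ in Lemma 2 cannot be lowered.

The policy in a) is compatible with a BC loss, since the proof gives
$$\mathbb E_{d^*}\|\pi-\pi^*\|_{TV}\le K/\sqrt{2H}+2K/H.$$
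In c), the two bad start states have density only 2 with respect to $d^*$. Bounded coverage of the start distribution therefore does not remove the obstruction.

The same example bounds the recovery variable itself.

**Corollary 4.** *Let $0<\delta\le1/9$ and $n\ge1/\delta$. In the MDP of Theorem 3b), a controller reaches $d^*$ exactly by step $K$ from every state. Every policy with $v^t_\pi\le\delta$ has*
$$t\ge K^2\Big(\frac1{6\delta}-\frac32\Big).$$

Rollouts that are long enough for recovery to be possible can therefore be far too short for any memoryless policy to achieve it.

### 4.2 Recoverable MDPs

In a large noisy system no individual state is quickly reachable, so there is no useful root. Can we work with $k$-recoverability alone?

Running the recovery controllers at a small rate produces a policy that recovers from most states. The exceptional states need a repair, and the repair must not spoil the states that lead to them. We find a small set that is closed under this dependence and solve one shortest path problem on it.

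**Theorem 5.** *In every $k$-recoverable MDP and for every class $F$, some policy satisfies*
$$\mathrm{Gap}_F(\pi)\le363\,k\sqrt{H\Lambda},\qquad \Lambda=\log_2\big(2H\min\{|F|,|\mathcal S|\}\big).$$

By Theorem 3c), this is optimal up to the factor $\sqrt\Lambda$. For finite $F$ the bound does not grow with the number of states. It also covers states that the expert and the behavior policy never reach.

### 4.3 The dimension term and its necessity

Theorem 3 has no dimension factor, so one may suspect that $\min\{|F|,|\mathcal S|\}$ is an artifact of the proof. It is not. Without it, the exponent of the horizon changes.

**Theorem 6.** *Let $k\ge1$ be an integer.*

*a) In every MDP with a $k$-step schedule, some policy satisfies*
$$\mathrm{Gap}(\pi)\le(k+1)^2H^{k/(k+1)}.$$

*b) For every $H$ there are an MDP and a deterministic expert with a $k$-step schedule, in which a controller has $\mathrm{Gap}\le k$, while every policy satisfies*
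$$\mathrm{Gap}(\pi)\ge\tfrac19\min\big\{H,\ (kH)^{k/(k+1)}\big\}.$$

In b), the state retains a trace of where it started until the $k$ actions of the schedule are played consecutively. The state is also too noisy to serve as a clock. A policy that deviates from the expert with frequency $\varepsilon$ must then wait about $(k/\varepsilon)^k$ steps to play the schedule by chance. For $H\le k^k$ it loses a constant fraction of the total value, although a counter with $k+1$ values loses only $k$.

## 5 Learning the Policy from Data

The existence results become learning guarantees once the adversary also chooses the start state. Let $F$ be finite, and let $\hat p$ be the empirical distribution of $M$ independent samples from $p^*$. Let $T_l$ be a model learned from non-expert data, with occupancies $p^\pi_{s,T_l}$, and put
$$\Delta=\max_{\pi,s}\ \mathbb E_{p^\pi_{s,T_l}}\|T(\cdot|s',a')-T_l(\cdot|s',a')\|_{TV}.$$
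If the coverage condition of [1] holds for all policies and start states, then $\Delta\le C\epsilon_T/2$, where $\epsilon_T$ is their $\ell_1$ model error.

**Corollary 7.** *Let $\hat\pi\in\arg\min_\pi\max_{s,\,f\in F}\big(\hat pf-p^\pi_{s,T_l}f\big)$. With probability at least $1-\delta$,*
$$\mathrm{Gap}_F(\hat\pi)\le\min_\pi\mathrm{Gap}_F(\pi)+2H\sqrt{\frac{\ln(2|F|/\delta)}{2M}}+2H^2\Delta .$$

The last two terms are the familiar sampling and model errors. The first is controlled by Theorems 3, 5 and 6, and no amount of data reduces it. In the worst communicating MDP it exceeds the sampling error once $M$ is of order $H\ln(|F|/\delta)/K^2$. Beyond that point, adding one bit of memory helps more than adding demonstrations.

## 6 Related Works

The recovery variable and the use of behavior states as starting points come from Park and Yang [1]. Guarantees for IL with a known or learned model [5, 6] and for BC [7] evaluate the learner from the expert's own initial distribution. Chen et al. [16] use estimated recoverability to guide data collection, without asking how well a memoryless policy can recover.

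The closest mathematical result is Theorem B of Olesker-Taylor and Zanetti [8]. For a reversible chain on a connected undirected graph $G$, they construct an $\varepsilon$-perturbation with relaxation time at most $12(\operatorname{diam}G)^2/\varepsilon$. Their mixing-time bound has an additional factor logarithmic in the inverse of the smallest stationary mass. The idea of spending $\varepsilon$ of the mass on paths to a root is theirs, and our star example is in the spirit of their examples. Their construction is a reversible walk on a weighted spanning tree, which is unavailable under one-way or random transitions. Lemma 2 replaces it by a fixed point, holds in every communicating MDP, and has the optimal constant. It controls hitting times and time-averaged distributions, rather than the distribution at a single time.

Quadratic speedups from memory are known for lifted Markov chains [9, 10]. Apers, Ticozzi and Sarlette [11] show that suitably initialized lifts mix in diameter time. The first step of our proof of Theorem 5 collapses a lifted chain, as in [9], and applies a path argument in the style of [12]. Recoverability is a controlled version of the stopping rules of [13]. To our knowledge, the repair step and the exponent $k/(k+1)$ are new.

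Memory is also known to help for objectives evaluated on a single trajectory [18] and for cloning non-Markovian demonstrators [17]. Here the expert is memoryless and the objective is an expected value. The need for memory comes only from the unknown start state.

## 7 Conclusion

A memoryless policy can recover to the expert from every state, but in communicating MDPs this costs $K\sqrt{2H}$ in the worst case, compared with $2K$ for one bit of memory. When only the expert's distribution is reachable, the cost necessarily depends on the dimension, or else has a larger exponent.

Several limitations remain. We do not know the exact logarithmic factor in Theorem 5. The two bounds of Theorem 6 differ by a factor of order $k$. Lemma 2 rests on a fixed-point theorem and gives no efficient algorithm. Finally, our lower bounds do not assume an exactly optimal expert, although in Theorem 3b) the expert is within $H/n$ of the largest possible value, with $n$ arbitrarily large.

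## Appendix: Proofs

We use three standard facts about finite MDPs [14, 15].

- From a fixed start distribution, the discounted occupancy of any controller is also that of a policy.
- For a fixed reward, some policy is optimal among all controllers from every state.
- A stochastic shortest path problem with positive step costs, whose terminal state is reachable from every state, has an optimal deterministic memoryless solution.

For a function $g$ on states, put $\nabla g(s,s')=g(s)-g(s')$. For a flow $q$, put
$$q[G]=\sum_{s,a,s'}q(s,a)T(s'|s,a)G(s,s').$$
If $q$ is a circulation and $P=P_{\pi_q}$, expanding the square gives
$$q[(\nabla g)^2]=2\sum_sq(s)\,g(s)\big(g(s)-Pg(s)\big).\tag{1}$$
The flow equation $d^*=(1-\gamma)d_0+\gamma p^*T$ can be written as
$$d^*-p^*T=(d_0-p^*T)/H.\tag{2}$$

### A.1 Communicating MDPs

**Proof of Lemma 1.** Consider the controller that goes to $r$, then goes to a state sampled from $d_0$, and then follows $\pi^*$. Each of the two trips has expected length at most $K$. A delay of $\sigma$ steps loses at most $H(1-\gamma^\sigma)\le\sigma$ in value. Hence this controller loses at most $2K$ from every state and for every reward. The first two standard facts give i) and ii).

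For iii), follow a memoryless shortest path policy until $r$ is reached. Then switch to the policy that has the above controller's occupancy from $r$. Each phase loses at most $K$, and one bit records the phase. ∎

**Proof of Lemma 2.** Let $q^{\rm in}_x$ and $q^{\rm out}_x$ be the expected state-action counts of optimal trips from $x$ to $r$ and from $r$ to $x$. Both are zero for $x=r$. The state marginal of $q_x^{\rm in}$ minus $q_x^{\rm in}T$ is $\delta_x-\delta_r$, and the signs are reversed for $q_x^{\rm out}$. So $c_x=q^{\rm in}_x+q^{\rm out}_x$ is a circulation of mass at most $K$. Moreover, for every $g$,
$$q_x^{\rm in}[\nabla g]=g(x)-g(r)=-q_x^{\rm out}[\nabla g].\tag{3}$$

For a distribution $\lambda$ on $\mathcal S\setminus\{r\}$, let $\nu=(1-\eta)\lambda+\eta\,\mathrm{Unif}(\mathcal S\setminus\{r\})$, and define
$$c=\sum_x\nu(x)c_x,\qquad q=q_0+\frac\beta Kc .$$
Then $|q|\le|q_0|+\beta$, and $q$ is positive at every state. Since $\nu$ has full support, $\pi_q$ can reach $r$ from every state. Thus $h_\lambda(s)=\mathbb E_s\tau_r$ is finite. It solves a nonsingular linear system and is continuous in $\lambda$.

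Map $\lambda$ to the set of distributions supported on the maximizers of $h_\lambda$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Fix that $\lambda$, and write $h=h_\lambda$ and $h_*=\max h$. Then
$$\sum_x\nu(x)h(x)\ge(1-\eta)h_*.$$

We have $h(r)=0$, and $h-P_{\pi_q}h=1$ away from $r$. So (1) gives $q[(\nabla h)^2]\le2|q|h_*$. By (3), Cauchy–Schwarz and $c\le(K/\beta)q$,
$$2(1-\eta)h_*\le c\big[|\nabla h|\big]\le\sqrt{K\,c[(\nabla h)^2]}\le\sqrt{\frac{2K^2|q|h_*}{\beta}} .$$
Squaring and dividing by $h_*$ proves the lemma. ∎

**Proof of Theorem 3a).** We first close the expert's flow into a circulation. Let
$$e=\sum_x(p^*T)(x)\,q_x^{\rm in}+\sum_xd_0(x)\,q_x^{\rm out}.$$
Then $|e|\le2K$, and the state marginal of $e$ minus $eT$ is $p^*T-d_0$. By (2), $q_0=p^*+e/H$ is a circulation.

Apply Lemma 2 with $\beta=K/\sqrt{2H}$. Put $\pi=\pi_q$, $P=P_\pi$ and $\bar p=q/|q|$. Since $q\ge p^*$,
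$$\|p^*-\bar p\|_{TV}\le|q|-1\le2K/H+\beta .$$
Also $\|\pi(\cdot|s)-\pi^*(\cdot|s)\|_{TV}\le(q(s)-d^*(s))/q(s)$. Averaging over $d^*$ bounds the BC loss by $|q|-1$ as well.

Fix a reward $f$. Let $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$ and
$$g(s)=\mathbb E_s\sum_{t<\tau_r}\big(\bar pf-f_\pi(S_t)\big).$$
Then $g-Pg=\bar pf-f_\pi$ away from $r$. The identity also holds at $r$, because both sides have stationary mean zero and $r$ has positive stationary mass.

The values of $g$ lie in $[-(1-\bar pf)h_*,\ (\bar pf)h_*]$, an interval of length $h_*$. Telescoping gives
$$H(\bar pf-p^\pi_sf)=g(s)-(1-\gamma)\sum_{t\ge0}\gamma^tP^{t+1}g(s)\le h_* .$$
Consequently
$$\mathrm{Gap}(\pi)\le2K+H\beta+\frac{K^2(1+2K/H+\beta)}{2\beta(1-\eta)^2}.$$
As $\eta\to0$, the right side tends to $K\sqrt{2H}+2K+K^2\sqrt{2/H}+K^2/2$. Since $K\ge2$ and $H>1$, this is strictly less than $K\sqrt{2H}+3K^2$. A small enough $\eta$ completes the proof. ∎

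**Proof of Theorem 3b) and c).** Take a star with center $r$ and $n$ arms, each a path of length $\ell=K/2$. The actions move deterministically to a neighbor. At the end $e_i$ of arm $i$ there is also an action *stay*. The commute radius is $K$.

Let $d_0$ be uniform on the ends, and let the expert stay, so that $d^*=d_0$. Going to a uniformly chosen end and staying there reaches $d^*$ within $K$ steps. Let $f_i$ be the indicator of staying at an end other than $e_i$. Then $p^*f_i=1-1/n$.

Fix a policy $\pi$. Under $p^\pi_r$, let $a_i$ be the mass of staying at $e_i$, and let $b_i$ be the total mass of moves along the edges of arm $i$. Put $a=\sum_ia_i$. Then $a<1$ and $\sum_ib_i=1-a$. With $u_i=\mathbb E_{e_i}\gamma^{\tau_r}$, the Markov property gives
$$p^\pi_{e_i}f_i=u_i(a-a_i).\tag{4}$$

We claim that
$$u_i\le\exp(-\theta a_i/b_i),\qquad\theta=K^2/(2H),\tag{5}$$
where $a_i/b_i$ is read as $0$ if $a_i=0$.

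Suppose $a_i>0$, and number the positions on the arm $0,\dots,\ell$ from the center. Let $o_j>0$ and $\iota_j$ be the masses of the moves $j-1\to j$ and $j\to j-1$. Let $m_j\ge a_i$ be the mass of the positions $j,\dots,\ell$. The flow equation $m_j=\gamma(m_j+o_j-\iota_j)$ gives $o_j-\iota_j\ge a_i/H$.

Let $\psi_j$ be the expectation of $\gamma$ raised to the hitting time of $j-1$ from $j$. Pairing each inward crossing with the preceding outward crossing gives $\iota_j=\psi_jo_j$. Also $u_i=\prod_j\psi_j$. Using $\ln(x/y)\ge2(x-y)/(x+y)$ for $x\ge y$, and then Cauchy–Schwarz,
$$-\ln u_i\ge\sum_{j=1}^\ell\frac{2(o_j-\iota_j)}{o_j+\iota_j}\ge\frac{2a_i}H\cdot\frac{\ell^2}{b_i}.$$
This is (5).

Some arm has $a_i/b_i\ge y:=a/(1-a)$. For every $\vartheta>0$,
$$ae^{-\vartheta y}\le\frac1{(1+1/y)(1+\vartheta y)}\le(1+\sqrt\vartheta)^{-2},\tag{6}$$
and the final bound is trivial if $a=0$. By (4)–(6), this arm satisfies $p^\pi_{e_i}f_i\le(1+\sqrt\theta)^{-2}$. This proves the first inequality of b). The second follows from $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$.

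For $n=2$, the same relations give
$$\min_ip^\pi_{e_i}f_i\le\sqrt{u_1u_2a_1a_2}\le\frac a2e^{-\theta y/2}\le\frac12\big(1+\sqrt{\theta/2}\big)^{-2},$$
which proves c). ∎

**Proof of Corollary 4.** If $v^t_\pi\le\delta$, then $v^{t'}_\pi\le\delta$ for all $t'\ge t$. At such a time, the state is an end other than $e_i$ with probability at least $1-1/n-\delta$. A move from an end is made with probability at most $\delta$, since the next state is then not an end. Hence
$$H(p^*f_i-p^\pi_sf_i)\le t+2\delta H\qquad\text{for all } i,\ s \text{ and } H.$$
The proof of Theorem 3b) used only the rewards $f_i$, and the example does not depend on $H$. So $t\ge K\sqrt{2H}-\frac32K^2-3\delta H$ for every $H>1$. Take $H=K^2/(18\delta^2)$. ∎

### A.2 Recoverable MDPs

For each state $s$, fix a controller that reaches the law $d^*$ at a stopping time $\sigma$ with $\mathbb E\sigma\le k$, and afterwards follows $\pi^*$. For $\alpha\in(0,1]$, let $\bar p_s$ be its normalized occupancy with discount $1-\alpha$. Let $m$ be a stationary distribution of the kernel $s\mapsto\bar p_sT$, and put $\bar p=\sum_sm(s)\bar p_s$.

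**Lemma 8.** *The flow $\bar p$ is a circulation with state marginal $m$, and*
$$\|\bar p-p^*\|_{TV}\le\alpha k+\frac1{\alpha H}.$$

*Proof.* The state marginal of $\bar p_s$ is $\alpha\delta_s+(1-\alpha)\bar p_sT$. Averaging over $m$ and using $\bar pT=m$ proves the first claim.

The distribution $\bar p_s$ is the law of $(S_J,A_J)$, where $J$ is independent of the trajectory and $\Pr(J=t)=\alpha(1-\alpha)^t$. Put $J'=J-\sigma$ when $J\ge\sigma$, and otherwise let $J'$ be a fresh copy of $J$. Then $J'$ has the law of $J$ and is independent of the trajectory and of $\sigma$. Also $\Pr(J<\sigma)\le\alpha k$.

The pair at time $\sigma+J'$ is obtained by running the expert from $d^*$ for $J'$ steps. By (2), $\|d^*P_{\pi^*}^t-d^*\|_{TV}\le t/H$. The law of this pair is therefore within $\mathbb EJ'/H\le1/(\alpha H)$ of $p^*$. ∎

**Proof of Theorem 5.** Put
$$n=\min\{|F|,|\mathcal S|\},\qquad j=\lceil\log_4(2nH^4)\rceil\le2\Lambda,\qquad\alpha=16\sqrt{j/H}.$$
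We prove the bound $256k\sqrt{jH}$, which implies the theorem. If $\alpha k>1/16$, this bound exceeds $H$ and there is nothing to prove.

So assume $\alpha k\le1/16$. Then $H\ge256^2$, and Lemma 8 gives $\|m-d^*\|_{TV}\le1/8$. Let $\pi_0=\pi_{\bar p}$ and $P=P_{\pi_0}$. Norms and inner products below are those of $L^2(m)$. By (1),
$$\mathcal E(g):=\langle g,(I-P)g\rangle=\tfrac12\bar p[(\nabla g)^2].$$

*Step 1: a Poincaré inequality.* Let $g\ge0$ satisfy $m(g>0)\le1/2$. Then $d^*(g=0)\ge3/8$. For the controller started at $s$, Markov's inequality gives $\Pr(\sigma>8k)\le1/8$. So with probability at least $1/4$ we have both $\sigma\le8k$ and $g(S_\sigma)=0$.

Apply Cauchy–Schwarz on this event. Since $(1-\alpha)^t\ge1/2$ for $t<8k$,
$$\frac{g(s)^2}4\le8k\,\mathbb E\sum_{t<8k}\big(g(S_t)-g(S_{t+1})\big)^2\le\frac{16k}\alpha\,\bar p_s[(\nabla g)^2].$$
Averaging over $m$ gives $\|g\|^2\le L\,\mathcal E(g)$, where $L=128k/\alpha$.

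For a general $g$, subtract a median and apply this bound to the positive and negative parts. Their energies sum to at most $\mathcal E(g)$, so
$$\mathrm{Var}_m(g)\le L\,\mathcal E(g).$$

The kernel $G=(I+L(I-P))^{-1}$ runs $P$ for an independent geometric time of mean $L$. If $g$ has mean zero, so does $u=Gg$, and
$$\langle u,g\rangle=\|u\|^2+L\mathcal E(u)\ge2\|u\|^2.$$
Thus $\|Gg\|\le\|g\|/2$. The kernel $R=G^j$ runs $P$ for an independent time of mean $jL$. It contracts mean-zero functions by the factor $2^{-j}$.

*Step 2: most states are good.* Let $W_f(s)=p^{\pi_0}_sf$. Then $\mathbb E_mW_f=\bar pf$ and $|W_f-PW_f|\le1/H$. Hence
$$|W_f(s)-\bar pf|\le jL/H+b(s),\qquad b(s):=\sup_{f\in F}|RW_f(s)-\bar pf|.\tag{7}$$

Summing over $f$ gives $\|b\|^2\le|F|4^{-j}$. We also have $b(s)\le\|R(s,\cdot)-m\|_{TV}$. So $\|b\|$ is at most the Hilbert–Schmidt norm of $R$ restricted to mean-zero functions, which gives $\|b\|^2\le|\mathcal S|4^{-j}$. Together,
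$$\|b\|^2\le n4^{-j}.$$

*Step 3: a small set to repair.* For $B\subseteq\mathcal S$, let $z_B(s)=\mathbb E_s\gamma^{\tau_B}$, where $\tau_B\ge0$ is the hitting time of $B$ under $\pi_0$. By stationarity,
$$\|z_B\|^2\le\mathbb E_mz_B\le H\,m(B).$$
Define a monotone map on sets by
$$\Psi(B)=\{s:\ R(b+z_B)(s)>3/H\}.$$

Suppose $m(B)\le H^{-2}$, so that $\mathbb E_mz_B\le1/H$. Every state of $\Psi(B)$ then satisfies $Rb>1/H$ or $Rz_B-\mathbb E_mz_B>1/H$. By Chebyshev's inequality,
$$m(\Psi(B))\le H^2\big(n4^{-j}+4^{-j}/H\big)\le H^{-2}.$$
Iterating $\Psi$ from the empty set gives an increasing sequence. It ends at a set with $B=\Psi(B)$ and $m(B)\le H^{-2}$. In particular $d^*(B)\le1/2$.

*Step 4: the repair.* Consider the following shortest path problem. Each step costs $1/H$. Outside $B$ a step must follow $\pi_0$, while inside $B$ any action is allowed. At any state $s$ one may instead stop and pay
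$$\kappa(s)=jL/H+b(s)+z_B(s).$$
Let $U$ be the optimal cost.

From $s\notin B$, one may run $\pi_0$ for the random time that defines $R$ and then stop. Since $s\notin\Psi(B)$, this gives $U(s)\le(2jL+3)/H$.

From $s\in B$, one may run the recovery controllers repeatedly until the first exit from $B$. Each completed attempt ends outside $B$ with probability at least $1/2$, so the exit takes expected time at most $2k$. Therefore, at every state,
$$U(s)\le(2jL+2k+3)/H .$$

Take an optimal deterministic memoryless solution. Let $\pi$ use its action at those states of $B$ where it continues, and let $\pi=\pi_0$ elsewhere. As $\pi$ and $\pi_0$ agree outside $B$, we have $|p^\pi_sf-W_f(s)|\le z_B(s)$. With (7), this gives $|p_s^\pi f-\bar pf|\le\kappa(s)$.

Let $\zeta$ be the stopping time of the optimal solution. Until $\zeta$ that solution acts as $\pi$, and each step changes the expectation of $p^\pi_{S_t}f$ by at most $1/H$. Thus
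$$|p^\pi_sf-\bar pf|\le\mathbb E_s\big[\zeta/H+\kappa(S_\zeta)\big]=U(s).$$
Combining this with Lemma 8,
$$\mathrm{Gap}_F(\pi)\le H\alpha k+\frac1\alpha+2jL+2k+3\le38k\sqrt{jH}.\qquad∎$$

### A.3 Schedules

**Proof of Theorem 6a).** Put $\alpha=kH^{-1/(k+1)}$. If $\alpha>1$ the bound exceeds $H$, so assume $\alpha\le1$.

Let $\bar\pi=\frac1k\sum_i\pi_i$. Use the controller that plays $\bar\pi$ once, then the schedule, and then the expert. It reaches $d^*$ at time $k+1$. Apply Lemma 8 with $k+1$ in place of $k$. Let $\pi=\pi_{\bar p}$, with $\pi=\bar\pi$ wherever $m=0$.

The first step of the controller gives $\bar p(s,a)\ge\alpha m(s)\bar\pi(a|s)$. Hence $\pi\ge(\alpha/k)\pi_i$ at every state and for every $i$. It follows that
$$P_\pi^k(s,\cdot)\ge(\alpha/k)^kd^*=H^{-k/(k+1)}d^*\qquad\text{for all }s.$$
This minorization implies $\sum_t\|P_\pi^t(s,\cdot)-m\|_{TV}\le kH^{k/(k+1)}$. Therefore
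$$\mathrm{Gap}(\pi)\le H\alpha(k+1)+\frac1\alpha+kH^{k/(k+1)}\le(k+1)^2H^{k/(k+1)}.\qquad∎$$

**Proof of Theorem 6b).**

*The MDP.* The actions are $0,1,\dots,k$. Let $w$ be the word $12\cdots k$ and let $N=\lfloor H\rfloor$. Let $\mathcal W$ be the set of action words of length at most $N$, including the empty word, that do not contain $w$ as a consecutive block.

The *registers* are the elements of $I=\mathcal W\times\{1,\dots,c\}$, and a state is an element of $\mathbb Z_Q^I$. At each step, every register tosses an independent coin with heads probability $\eta\le1/(2k+2)$. Under action $a$, the register $(u,i)$ receives the old content of $(au,i)$ if $au\in\mathcal W$ and its coin shows heads. Otherwise it receives a fresh uniform symbol. The parameters $\eta$, $c$ and $Q$ are chosen at the end.

Let $d_0=\mu$ be the uniform distribution, and let the expert always play $0$.

Let $P_a$ be the kernel of action $a$, and let $\Pi$ be the kernel that jumps to $\mu$. Consider a character $\chi_\xi$ of $\mathbb Z_Q^I$ with $\xi\ne0$. Then $P_a\chi_\xi=\eta^{|\operatorname{supp}\xi|}\chi_{\xi'}$, where $\xi'$ is obtained by moving each nonzero entry of $\xi$ from $(u,i)$ to $(au,i)$. If some such $au$ is not in $\mathcal W$, then $P_a\chi_\xi=0$ instead. The map $\xi\mapsto\xi'$ is injective, and no word beginning with $w$ lies in $\mathcal W$. Hence
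$$\mu P_a=\mu,\qquad\|P_a-\Pi\|_{L^2(\mu)\to L^2(\mu)}\le\eta,\qquad P_1P_2\cdots P_k=\Pi .$$
So $d^*=\mu$, and $w$ is a $k$-step schedule. Playing it and then following the expert has $\mathrm{Gap}\le k$.

*Actions are almost independent.* Fix a policy $\pi$ and start it from $S_0\sim\mu$. Write $\varphi_a(s)=\pi(a|s)$ and $\varepsilon=1-\mathbb E_\mu\varphi_0$. Norms are now those of $L^2(\mu)$. The density $g_t$ of $S_t$ with respect to $\mu$ satisfies
$$g_{t+1}-1=\sum_a(P_a^*-\Pi)(\varphi_ag_t).$$
By induction, $\|g_t\|\le2$ and $\|g_t-1\|\le2(k+1)\eta$. The reward $\mathbf 1\{a=0\}$ therefore gives
$$\mathrm{Gap}(\pi)\ge H\big(\varepsilon-2(k+1)\eta\big).\tag{8}$$

The probability that $w$ is played starting at time $t$ is $\langle g_t,\varphi_1P_1\varphi_2\cdots P_{k-1}\varphi_k\rangle$. Every operator in this expression is a contraction. Replacing $g_t$ by $1$ and each $P_a$ by $\Pi$ changes it by at most $3(k+1)\eta$. By the AM–GM inequality, the probability is at most
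$$\prod_{a=1}^k\mathbb E_\mu\varphi_a+3(k+1)\eta\le(\varepsilon/k)^k+3(k+1)\eta.\tag{9}$$

*The start state leaves a trace.* For $u=a_1\cdots a_t\in\mathcal W$ and an index $i$, consider the following $t$ coins. They are the coin of $(a_2\cdots a_t,i)$ at the first step, the coin of $(a_3\cdots a_t,i)$ at the second step, and so on. If all show heads and the actions spell $u$, then the initial content of $(u,i)$ is still present at time $t$.

These coins are independent across $i$. Except with probability $|\mathcal W|(1-\eta^N)^c$, every $u\in\mathcal W$ has an index $i$ for which they all show heads. This event concerns only the coins, so the bound holds for every policy.

For a state $y$, let $f_y(s)=1$ if $s$ contains no symbol occurring in $y$, and let $f_y(s)=0$ otherwise. Then $p^*f_y\ge1-|I|^2/Q$. For $t\le N$, the coin event and (9) give
$$\Pr\big(f_{S_0}(S_t)=0\big)\ge1-t(\varepsilon/k)^k-3N(k+1)\eta-|\mathcal W|(1-\eta^N)^c.\tag{10}$$
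Averaging over the start state,
$$\mathrm{Gap}(\pi)\ge\sum_t\gamma^t\Pr\big(f_{S_0}(S_t)=0\big)-H|I|^2/Q.\tag{11}$$

*Choosing the parameters.* Let $Y=\min\{H,(k/\varepsilon)^k\}$. There are at least $Y/2$ integers $t\in[0,Y/2]$. Each has $\gamma^t\ge1/2$ and $1-t(\varepsilon/k)^k\ge1/2$.

Choose $\eta$ small, then $c$ large, and then $Q$ large, depending only on $k$ and $H$. Then (8), (10) and (11) give, for every policy,
$$\mathrm{Gap}(\pi)\ge\max\{H\varepsilon,\ Y/8\}-\tfrac1{72}.$$
If $H\varepsilon<(kH)^{k/(k+1)}$, then $(k/\varepsilon)^k>(kH)^{k/(k+1)}$. So the maximum is always at least $\frac18\min\{H,(kH)^{k/(k+1)}\}$. This minimum is at least $1$, and the claim follows. ∎

### A.4 Learning

**Proof of Corollary 7.** By Hoeffding's inequality, with probability at least $1-\delta$,
$$|\hat pf-p^*f|\le\epsilon_s:=\sqrt{\ln(2|F|/\delta)/(2M)}\qquad\text{for all }f\in F.$$
The flow equations give
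$$p^\pi_s-p^\pi_{s,T_l}=\gamma\,\big(p^\pi_{s,T_l}(T-T_l)\big)\sum_{t\ge0}\gamma^tP_\pi^t,$$
with actions drawn from $\pi$ on the right. Hence $\|p^\pi_s-p^\pi_{s,T_l}\|_{TV}\le H\Delta$.

The empirical objective is therefore within $\epsilon_s+H\Delta$ of $\mathrm{Gap}_F(\pi)/H$ for every $\pi$. Apply this once to $\hat\pi$ and once to a minimizer of $\mathrm{Gap}_F$. ∎
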